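\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sw}{\mathsf{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Fin}{F_{\rm in}}
\newcommand{\Fout}{F_{\rm out}}

\begin{document}
\title{Polynomial-time data compression for a low-temperature source of interacting qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

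\begin{abstract}
We consider the Gibbs state of $n$ spins in a cube of $\Z^d$, $d\ge2$, for a small quantum perturbation of a classical model obeying the Peierls condition. The interaction is translation invariant and of finite range, the temperature is low and fixed, and the boundary condition is a stable ground state. Datta and Suhov found the compression limit of such a source. We show that the limit can be reached efficiently. A quantum circuit of size polynomial in $n$ and $1/\epsilon$ compresses a \emph{single} copy of the state to $S+O(\sqrt n\,\log^{(d+1)/2}(n/\epsilon))$ qubits with entanglement fidelity $1-\epsilon$, where $S$ is the von Neumann entropy. Run backwards, the circuit prepares the Gibbs state in polynomial time. Phase coexistence is allowed, and no commutativity, sign or spectral gap condition is assumed. The degree of the polynomial depends on the model and the temperature.
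\end{abstract}

\section{Introduction}

The subject of this paper is the computational cost of compressing the output of a quantum information source with memory. The source is a lattice system of interacting qubits in thermal equilibrium [see Section \ref{setup}]. Its density matrix is
$$
\rho=\frac{e^{-\beta H}}{\tr e^{-\beta H}}=\sum_j\kappa_j\ket{\psi_j}\bra{\psi_j},
$$
and it emits the eigenstate $\psi_j$ with probability $\kappa_j$. We ask for an encoder and a decoder which use about $S(\rho)=-\sum_j\kappa_j\log_2\kappa_j$ qubits of storage, and whose number of gates is polynomial in the number $n$ of sites.

In classical information theory the corresponding question is answered by arithmetic coding. For a Markov source, it gives a message of probability $\kappa$ a codeword of about $\log_2(1/\kappa)$ bits, in polynomial time. For i.i.d.\ quantum sources, Schumacher \cite{Sch} identified the compression limit, and Cleve and DiVincenzo \cite{CD} attained it with polynomial-size circuits. Further efficient schemes for such sources are given in \cite{BHL,WMP}. In the i.i.d.\ case the eigenvectors of $\rho$ are product vectors, so a change of basis at each site reduces the problem to a classical one.

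Datta and Suhov \cite{DS} determined the compression limit for the low-temperature spin systems of quantum Pirogov--Sinai theory \cite{BKU,DFF}. Coding theorems for general ergodic sources followed \cite{BKSS,BS,KY}. The code of \cite{DS} assigns a binary string to each typical eigenstate of $H$. These eigenstates are expected to be highly entangled, and no efficient way to list or to prepare them is known. One can instead cut the lattice into blocks and diagonalise the state of each block separately. In polynomial time this allows blocks of $O(\log n)$ sites. The correlations across the block boundaries are ignored, which in general wastes of the order of $n/(\log n)^{1/d}$ qubits.

We construct a quantum analogue of arithmetic coding for the sources of \cite{DS} with a stable boundary condition. A polynomial-size circuit maps $\psi_j$, with high probability, into strings of length $m+\log_2(1/\kappa_j)+O(1)$. Here $m$ is the length of a header, of order $\sqrt n$ up to logarithms. The circuit is built from the Hamiltonian and the temperature; the eigenstates, the entropy and the partition function are never computed.

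The inverse circuit prepares $\rho$. Efficient preparation of non-commuting Gibbs states is known at high temperature \cite{RFA} and under Dobrushin--Shlosman conditions \cite{RF}, while phase coexistence is known to slow down quasi-local Gibbs samplers \cite{Slow}. In the Pirogov--Sinai regime there are polynomial-time algorithms for sampling classical models \cite{HPR} and for approximating quantum partition functions \cite{HM}. We know of no earlier polynomial-time algorithm which prepares the quantum Gibbs states of this class, or which compresses them to within $n^{1-c}$ qubits of their entropy for some $c>0$.

The idea is to attach a register holding an integer $u$ and to give it the energy $\beta^{-1}\ln u$. We detach the sites from the lattice slowly, one at a time, and turn each detached site into digits of $u$. Meanwhile we apply random gates which exchange energy between the spins and the register. The ratio $u/\kappa$ is an adiabatic invariant of this process, so when no spins are left the register holds a number close to $u/\kappa_j$. The main difficulty is to show that polynomial time is slow enough. We do not need a spectral gap for this. It suffices to prove that an operator which almost commutes with every single spin is almost uncorrelated with every local observable, with a power law between the two errors (Theorem \ref{corr}).

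Several ideas are borrowed. Coding into one growing integer is the principle of Duda's asymmetric numeral systems \cite{Duda}. Using that integer as a source of randomness is bits-back coding \cite{TBB}, which was combined with annealing, for classical data, in \cite{Ruan}. Our gates are related to slice sampling \cite{Neal}, to phase randomisation \cite{BKS} and to randomised rounding of energies \cite{RWW}. Exchanging a region between two copies of a system is familiar from disagreement percolation \cite{vdB} and from quantum cluster expansions \cite{Kli,AHLW}. Exchanging it one site at a time is the method of canonical paths \cite{JS}. For relaxation within one phase of a classical model, see \cite{GS}.

Section \ref{setup} describes the sources. The results are stated in Section \ref{results}. The circuit is constructed and analysed in Section \ref{proofs}, and the correlation inequality is proved in Section \ref{proofcorr}.

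\section{Quantum spin systems}\label{setup}

Let $d\ge2$. We use the $\ell^\infty$ distance on $\Z^d$, write $B(x,r)$ for its balls, and put $B_x=B(x,1)$. Each site carries the space $\mathbb C^D$, with a basis labelled by a set $\Omega$. Here $D$ is a power of two, so a site is a group of qubits. A \emph{Pauli operator} is a tensor product of Pauli matrices and identities on the qubits of one site. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. The assumptions on the interaction are as follows.

\smallskip\noindent
\emph{(i)} It consists of the translates $\Phi_x=e_x+Q_x$ of one self-adjoint operator $\Phi_0$. Both $e_x$ and $Q_x$ are self-adjoint and act on $B_x$.

\smallskip\noindent
\emph{(ii)} The operator $e_x$ is diagonal, and there is a non-empty set $\Omega_0\subset\Omega$ of \emph{ground states}. Call $x$ \emph{correct} for a configuration $\omega$ if $\omega$ is constant on $B_x$ with value in $\Omega_0$. Then $e_x(\omega)=0$ at correct sites, and for some $J_0>0$ the Peierls condition
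$$
\sum_xe_x(\omega)\ge J_0\,\#\{x:\ x\hbox{ is not correct}\}
$$
holds whenever $\omega$ equals some $q\in\Omega_0$ outside a finite set.

\smallskip\noindent
\emph{(iii)} $\|Q_x\|\le\lambda$.

\smallskip
The systems of \cite{DS} take this form once their sites are grouped into cubes whose side exceeds the range and is a multiple of all periods of the ground states.

Fix a boundary condition $\sigma\in\Omega_0$. A finite set $W\subset\Z^d$ is \emph{admissible} if its complement is connected by nearest-neighbour bonds. Put $W^\circ=\{y:B_y\subset W\}$. Let $H_W$ be the operator on the sites of $W^\circ$ obtained from $\sum_{x\in W}\Phi_x$ by taking the expectation in the state $\ket\sigma$ at all other sites, and let $\rho_W$ be its Gibbs state at inverse temperature $\beta$. For a cube $\Lambda$ with $n\ge2$ sites, put $\Lambda^+=\bigcup_{x\in\Lambda}B_x$. The source is
$$
\rho^{\sigma,\Lambda}:=\rho_{\Lambda^+},
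$$
a state on the sites of $\Lambda$. We shall also need \emph{local modifications at a site $x$}. These are the Hamiltonians
\begin{equation}\label{mod}
H=H_W+g,
\end{equation}
where $W$ is admissible, $g=g^\dagger$ acts on $B(x,3)\cap W^\circ$, and $\|g\|\le2\cdot5^d\|\Phi_0\|$.

The letters $C,c$ denote positive constants depending only on $d$, the interaction and $\beta$. The letter $\hat c$ denotes constants depending only on $d$ and $D$. Their values may change from line to line.

\medskip
To say which boundary conditions are stable, we recall the contour representation of \cite{BKU,DFF}. The Dyson series in the $Q_y$ and $g$ expresses $e^{-\beta H}$ as a weighted integral of $\ket{\omega(0)}\bra{\omega(\beta)}$ over \emph{paths}. A path consists of finitely many \emph{events}, each with a time in $[0,\beta]$ and an operator $Q_y$ or $g$, and of a piecewise constant configuration $\omega(\cdot)$. The configuration changes only at events, and only on $B_y$ or $B(x,3)$ respectively. The weight is $\exp(-\int_0^\beta\sum_ye_y(\omega(t))\,dt)$ times the matrix element of $-Q_y$ or $-g$ at each event. A path is \emph{closed} if $\omega(0)=\omega(\beta)$.

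Given $\tau_0$ and $\beta\ge4\tau_0$, write $\beta=T\tau$ with $T\ge4$ even and $\tau_0\le\tau\le2\tau_0$. A \emph{cell} is a pair $(y,t)$ with $y\in\Z^d$ and $1\le t\le T$. It is \emph{good with label} $q\in\Omega_0$, or \emph{$q$-good}, if during $[(t-1)\tau,t\tau]$ all spins in $B_y$ equal $q$ and there is no event $Q_y$. Otherwise it is \emph{bad}. The paths which contribute to $e^{-\beta H}$ are exactly those in which all cells with $y\notin W$ are $\sigma$-good.

For closed paths we regard the cells as points of $\Z^d\times\Z_T$. Two cells \emph{touch} if their $\ell^\infty$ distance is one. Touching good cells have the same label. A \emph{contour} is a maximal set of bad cells connected by touching. Components of the complement of a finite set are always taken with respect to nearest neighbours. Exactly one of them is infinite, and the set \emph{surrounds} the cells in the others. We use the standard facts of the theory:
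\begin{itemize}
\item[(a)] The cells which touch a contour and lie in one component of its complement have the same label.
\item[(b)] Two good cells which no contour separates have the same label.
\item[(c)] For $g=0$ the weight of a closed path is a product over its contours. A contour can be erased, together with all contours it surrounds, by filling it with its exterior label.
\end{itemize}

\begin{lemma}\label{peierls}
For every $\mu$ there are $\tau_0,\lambda_0>0$ such that the following holds for $\beta\ge4\tau_0$ and $\lambda\le\lambda_0$. The total absolute weight of the closed paths with a given finite set $\cB$ of bad cells and a given label at infinity is at most $e^{-\mu|\cB|}$ if $g=0$, and at most $Ce^{-\mu|\cB|}$ in general.
\end{lemma}

\begin{proof}
Let $g=0$, and let $\cB_1\subset\cB$ be the set of cells containing an event. For all but at most $5^d|\cB_1|$ of the cells $(y,t)\in\cB$, the site $y$ is incorrect during the whole time interval. By (ii), each such cell gives a factor $e^{-J_0\tau}$. Summing over the events in a cell of $\cB_1$, and over the configurations they produce, gives at most $\zeta=\exp(\tau\lambda D^{3^d})-1$. There are at most $(2D)^{|\cB|}$ choices of $\cB_1$ and $\omega(0)$. For $\zeta\le1$ the total is therefore at most $(2D\max\{e^{-J_0\tau},\zeta^{1/5^d}\})^{|\cB|}$. Take $\tau_0$ large and then $\lambda_0$ small. The events $g$ affect at most $9^dT$ cells and change the bound by a factor $C$.
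\end{proof}

For a finite set $\cV$ of cells, let $Z^q(\cV)$ be the total weight of the closed paths with $g=0$ and label $q$ at infinity whose contours neither contain nor surround a cell outside $\cV$. For admissible $W$ we have $Z^\sigma(W\times\Z_T)=\tr e^{-\beta H_W}$. The boundary $\partial\cV$ is the set of points of $\cV$ at distance one from its complement; we use the same notation for subsets of $\Z^d$.

Pirogov--Sinai theory assigns a truncated free energy to each $q\in\Omega_0$. A ground state is \emph{stable} if it minimises the real part of this free energy. We use stability only through the following result. It is due to Zahradn\'\i k \cite{Zah} and, for complex weights, to Borgs and Imbrie \cite{BI}; see \cite[Section 5]{BKU} for the lattice $\Z^d\times\Z_T$.

\begin{proposition}\label{PS}
Let $\mu$ be large enough in terms of $d$ and $D$, and let $\sigma$ be stable. Then, for all $q\in\Omega_0$ and all finite sets $\cV,\cU$ of cells, $Z^\sigma(\cV)\ne0$ and
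\begin{equation}\label{stable}
|Z^q(\cV)|\le e^{\hat c|\partial\cV|}\,|Z^\sigma(\cV)|,\qquad
|Z^\sigma(\cV\setminus\cU)|\le e^{|\cU|}\,|Z^\sigma(\cV)|.
\end{equation}
\end{proposition}

The second bound comes from the convergent cluster expansion of $\ln Z^\sigma$. At least one ground state is always stable. If permutations of $\Omega$ which preserve $e_0$ and $Q_0$ act transitively on $\Omega_0$, then all are stable. An example is the Ising ferromagnet in a weak transverse field.

From now on $\mu$ is a fixed number, large in terms of $d$ and $D$. The phrase ``$\beta$ large and $\lambda$ small'' refers to the corresponding thresholds in Lemma \ref{peierls}; in particular, the threshold for $\lambda$ does not depend on $\beta$. For statements about algorithms, $\beta$ and the entries of $\Phi_0$ are fixed numbers whose digits can be computed in polynomial time. Circuits consist of two-qubit gates.

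\section{Efficient Data Compression}\label{results}

We read a string of output qubits as the binary expansion of $v-1$, where $v$ is a positive integer. Only its lowest $\lceil\log_2v\rceil$ digits can be non-zero, so $\log_2v$ plays the role of the codeword length. Throughout, $0<\epsilon<1/2$ and
$$
\varDelta(n,\epsilon):=\sqrt n\,\bigl(\ln(n/\epsilon)\bigr)^{(d+1)/2}.
$$
Our main result is the following.

\begin{theorem}\label{main}
Assume (i)--(iii), with $\beta$ large, $\lambda$ small and $\sigma$ stable. Let $\kappa_j,\psi_j$ be the eigenvalues and orthonormal eigenvectors of $\rho^{\sigma,\Lambda}$. Put $m=\lceil C_0\varDelta(n,\epsilon)\rceil$, for a suitable constant $C_0$. There is a randomised classical algorithm, running in time $(n/\epsilon)^C$, which outputs a circuit $U$ such that
\begin{equation}\label{mainineq}
\E\,\sum_j\kappa_j\;2^{-m}\!\!\sum_{z\in\{0,1\}^m}
\bigl\|\cL_j\,U\,\ket{\psi_j}\ket z\ket{0\cdots0}\bigr\|^2\ \ge\ 1-\epsilon .
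\end{equation}
Here $\cL_j$ is the projection onto the span of the strings with
$$
\bigl|\log_2v-m-\log_2(1/\kappa_j)\bigr|\le5 .
$$
\end{theorem}

The proof is given in Section \ref{proofs}. Since $U$ is unitary, the header $z$ is recovered together with the signal. Thus the signal adds only $\log_2(1/\kappa_j)+O(1)$ qubits to a random string which is stored with it.

We next deduce a code of fixed length. Lemma \ref{entropy} below shows that
\begin{equation}\label{conc0}
\sum_j\kappa_j\,\mathbf 1\Bigl(\bigl|\log_2(1/\kappa_j)-S(\rho^{\sigma,\Lambda})\bigr|>C\varDelta(n,\epsilon)\Bigr)\le\epsilon .
\end{equation}
If encoding followed by decoding has Kraus operators $M_i$, its entanglement fidelity is $F_e=\sum_i|\tr\rho^{\sigma,\Lambda}M_i|^2$. This is a lower bound for the average fidelity of every decomposition of $\rho^{\sigma,\Lambda}$ into pure states, orthogonal or not.

\begin{theorem}\label{fixed}
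Under the assumptions of Theorem \ref{main}, there is a constant $C_1$ with the following properties.

(i) For every $L\ge S(\rho^{\sigma,\Lambda})+C_1\varDelta(n,\epsilon)$, an encoder into at most $L$ qubits and a decoder with $\E F_e\ge1-\epsilon$ can be constructed, as circuits, in randomised time $(n/\epsilon)^C$.

(ii) Every code into $L\le S(\rho^{\sigma,\Lambda})-C_1\varDelta(n,\epsilon)$ qubits, efficient or not, has $F_e\le\epsilon$.
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{main} with $\epsilon/4$. Draw $z$ at random and make it part of the circuit, and put $V\psi=U\ket\psi\ket z\ket{0\cdots0}$. The encoder applies $V$ and keeps the lowest $L$ qubits. The decoder restores the other qubits as zeros, applies $U^\dagger$ and discards the header and the ancillas. One Kraus operator of the composition is $V^\dagger PV$, where $P$ projects onto $v\le2^L$. By \eqref{mainineq} and \eqref{conc0}, $\E\tr\rho^{\sigma,\Lambda}V^\dagger PV\ge1-\epsilon/2$. Hence $\E F_e\ge(1-\epsilon/2)^2$.

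(ii) This is the usual converse. The $M_i$ can be chosen of rank at most $2^L$. If $P_i$ projects onto the range of $M_i$, then $|\tr\rho M_i|^2\le\tr(\rho P_i)\tr(M_i\rho M_i^\dagger)$. So $F_e$ is at most the sum of the $2^L$ largest eigenvalues, and \eqref{conc0}, used with $\epsilon/2$, bounds this sum by $\epsilon$.
\end{proof}

Applied to a random classical string, the decoder produces the Gibbs state.

\begin{theorem}\label{prep}
Under the assumptions of Theorem \ref{main}, a quantum algorithm running in time $(n/\epsilon)^C$ prepares $\rho^{\sigma,\Lambda}$ to within $\epsilon$ in trace norm.
\end{theorem}

These results rest on two correlation inequalities. For a state $\rho$, put
$$
\Cov(O,X)=\tr\rho OX-\tr\rho O\,\tr\rho X,\qquad
\delta(X)=\max_A\|[A,X]\rho^{1/2}\|_2,
$$
where $A$ runs over the Pauli operators at all sites.

\begin{theorem}\label{corr}
Under the assumptions of Theorem \ref{main}, there is $\alpha\in(0,1)$, depending only on $d$, the interaction and $\beta$, with the following property. Let $\rho$ be the Gibbs state of a local modification at $x$, let $O$ act on $B(x,3)$, and let $\|O\|,\|X\|\le1$. Then
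\begin{align}
|\Cov(O,X)|&\le Ce^{-cr}\quad\hbox{if $X$ acts outside $B(x,r)$},\label{clust}\\
|\Cov(O,X)|&\le C\,\delta(X)^\alpha\quad\hbox{for every $X$}.\label{erg}
\end{align}
\end{theorem}

\noindent\textbf{Remark.} The proofs of Theorems \ref{main}--\ref{prep} use only assumption (i), \eqref{clust} and \eqref{erg}. We show at the end of Section \ref{proofcorr} that for $d=2$, \eqref{clust} implies \eqref{erg}. In the plane, Theorems \ref{main}--\ref{prep} therefore hold for every interaction satisfying (i), at any fixed temperature at which \eqref{clust} holds for all local modifications. We make no attempt to optimise the degree of the polynomials, and we do not obtain the exact term of order $\sqrt n$ in the code length.

\section{Proof of Theorems \ref{main} and \ref{prep}}\label{proofs}

In this section we assume Theorem \ref{corr}. We write $S_e=S\ln2$ for the entropy in natural units.

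We begin with a standard bound, which is also used in Section \ref{proofcorr}. Let $H$ be a local modification, or the sum of two copies of one on the doubled system. By \cite[Theorem 6.2.4 and its proof]{BR}, there is a constant $\theta\in(0,1/2)$ such that every operator $O$ acting on $v$ sites obeys
\begin{equation}\label{an1}
\|e^{sH}Oe^{-sH}\|\le2e^v\|O\|,\qquad|s|\le\theta\beta .
\end{equation}
We take $\theta\beta<\tau$. Suppose that $H'-H$ is a sum of $v$ terms, each of norm at most $C$ and acting on at most $C$ sites. Differentiating $e^{sH}e^{-sH'}$ and using \eqref{an1} and Gronwall's inequality, we get
\begin{equation}\label{an2}
\|e^{\theta\beta H}e^{-\theta\beta H'}\|\le e^{Cv}.
\end{equation}

\medskip\noindent\emph{The schedule.}
Take $\Lambda^+=\{1,\dots,\ell\}^d$. Order its sites $x_1,x_2,\dots$ by their largest coordinate, breaking ties lexicographically. Each set $W_i=\Lambda^+\setminus\{x_1,\dots,x_i\}$ is admissible. \emph{Stage} $i$ consists of the Hamiltonians
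$$
H_s=H_{W_{i-1}}+sg,\qquad g=H_{W_i}\otimes1-H_{W_{i-1}},\qquad0\le s\le1 .
$$
These are local modifications at $x_i$. At $s=1$ the sites of $W_{i-1}^\circ\setminus W_i^\circ$, of which there are at most $3^d$, are detached and maximally mixed. There are at most $3^dn$ stages. The \emph{states of the schedule} are the Gibbs states of all the $H_s$, together with the trivial state $\rho_\emptyset=1$.

\begin{lemma}\label{entropy}
Let $\rho$ be a state of the schedule, with eigenvalues $\kappa_j$. Then $S_e(\rho)\le S_e(\rho^{\sigma,\Lambda})+C$. Moreover, for $0<p<1/2$ and $t(p):=C\varDelta(n,p)$,
\begin{equation}\label{conc}
\sum_j\kappa_j\,\mathbf 1\bigl(|\ln(1/\kappa_j)-S_e(\rho)|>t(p)\bigr)\le p .
\end{equation}
\end{lemma}

\begin{proof}
Along $H_W+sg$ we have $dS_e/ds=-\beta^2\Cov(g,H_W+sg)$. Summing \eqref{clust} over the terms of the Hamiltonian shows that this is bounded. So removing a site from an admissible set changes $S_e(\rho_W)$ by at most $C$.

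Next, $S_e(\rho_W)\ge c|W^\circ|$. Indeed, let $\rho'$ be obtained from $\rho_W$ by depolarising each qubit independently with probability $p'$. The mean energy changes by at most $Cp'|W^\circ|$. The minimal output entropy of unital qubit channels is additive \cite{King}, so $S_e(\rho')\ge|W^\circ|(p'/2)\ln(2/p')$. By the Gibbs variational principle, $S_e(\rho_W)\ge S_e(\rho')-Cp'|W^\circ|$. Now take $p'$ small.

Put $\Box_r=\{1,\dots,r\}^d$, and choose $r<\ell$ with $\Box_r\subset\Lambda^+\setminus W_i\subset\Box_{r+1}$. The wall $\Box_{r+1}\setminus\Box_r$ can be removed from $\Lambda^+$, in lexicographic order, through admissible sets. The two remaining parts do not interact. Hence
\begin{align*}
S_e(\rho_{\Lambda^+})&\ge S_e(\rho_{\Box_r})+S_e(\rho_{\Lambda^+\setminus\Box_{r+1}})-C(r+1)^{d-1}\\
&\ge c\,(r-2)_+^d+S_e(\rho_{W_i})-C(r+1)^{d-1}\ \ge\ S_e(\rho_{W_i})-C .
\end{align*}
This proves the first claim.

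Within a stage, the entropy and the ordered eigenvalues of $\ln\rho$ move by at most $C$. So it suffices to prove \eqref{conc} for $\rho=\rho_W$, $W=W_i$. Let $r\ge4$, and divide the terms of $H_W$ into $r^d$ classes according to their position modulo $r$. Let $n_\iota$ be the number of terms in class $\iota$, and let $Y_\iota$ be their sum minus its mean. The terms of one class commute. By \eqref{clust}, applied to their spectral projections, their joint law is within $Cne^{-cr}$ of a product law in total variation. By Hoeffding's inequality, the projection $P_\iota=\mathbf 1(|Y_\iota|>C\sqrt{n_\iota r})$ satisfies $\tr\rho P_\iota\le Cne^{-cr}$. For an eigenvector $\psi_j$ of $H_W$,
$$
|\ln(1/\kappa_j)-S_e(\rho)|=\beta\Bigl|\sum_\iota\bra{\psi_j}Y_\iota\ket{\psi_j}\Bigr|
\le C\sqrt{nr^{d+1}}+Cn\sum_\iota\bra{\psi_j}P_\iota\ket{\psi_j}.
$$
By Markov's inequality, the last term exceeds one with probability at most $Cn^2r^de^{-cr}$. Take $r=\lceil C\ln(n/p)\rceil$.
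\end{proof}

\noindent\emph{The gates.}
Attach a register with basis $\ket u$, $1\le u\le N$, where $N$ is a power of two. Let $\eta>0$ be small. For $b\in\Z$ let
$$
I_b=\{1\le u\le N:\ \eta b\le\ln u<\eta(b+1)\},\qquad n_b=|I_b|,
$$
and write $\ket{b,i}$ for the $i$th element of $I_b$. A \emph{random gate for} $H=H_s$ is one of the following, each with probability $1/3$.

\begin{enumerate}
\item The evolution $e^{it\beta H}$, with $t$ uniform in $[-\eta^{-2},\eta^{-2}]$.
\item On each non-empty bin $I_b$, independently, a uniformly random Weyl (shift and clock) operator of dimension $n_b$ with a random sign.
\item The unitary $\exp(\pm\frac i2\chi G_A\chi)$, defined next. The sign is random, $A$ is a uniformly random Pauli operator ($A=1$ if no sites remain), and an offset $\vartheta$ is drawn uniformly from $[0,\eta)$.
\end{enumerate}
For $a\in\Z$, let $P_a$ be the spectral projection of $\beta H$ for $[\vartheta+\eta a,\vartheta+\eta(a+1))$. Put
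$$
G_A=\sum_{a,a'}P_{a'}AP_a\otimes V_{a-a'},\qquad
V_\nu=\sum_b\ \sum_{i\le\min(n_b,n_{b+\nu})}\ket{b+\nu,i}\bra{b,i}.
$$
Then $G_A=\mathcal J^\dagger(A\otimes1)\mathcal J$, where $\mathcal J$ is the isometry $\psi\otimes\ket{b,i}\mapsto\sum_aP_a\psi\otimes\ket{a+b}\ket i$ into the product of the spin space and $\ell^2(\Z\times\mathbb N)$. So $G_A$ is self-adjoint and $\|G_A\|\le1$. Finally, $\chi$ is the function
$$
y\mapsto\min\{1,\ \eta^{-2}\,{\rm dist}(y,\vartheta+\eta\Z)\}
$$
of $\beta H$. It removes the discontinuities of the $P_a$.

\medskip\noindent\emph{The circuit.}
Let $J,M$ be integers. In each stage, for $s=1/J,2/J,\dots,1$, apply $M$ independent random gates for $H_s$. Then absorb the detached sites into the register. If their basis states are $y=1,\dots,D'$, this is the relabelling
\begin{equation}\label{absorb}
\ket y\ket u\mapsto\ket{D'(u-1)+y},
\end{equation}
and it multiplies $N$ by $D'$. After the last stage only the register remains. Call the resulting random unitary $U$.

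We take $\eta=\ln(1+1/R)$ with $R$ an integer, so that the bins can be computed exactly. Each gate can then be implemented, with work qubits and up to an error $\zeta$ in operator norm, at a cost polynomial in $n$, $\ln N$, $1/\eta$ and $1/\zeta$. For the first gate this is Hamiltonian simulation \cite{Lloyd}. For the second it is reversible arithmetic.

For the third, $\chi G_A\chi$ is a sum of $O(n^2/\eta^2)$ terms $(\chi P_{a'})A(\chi P_a)\otimes V_{a-a'}$. The operator $\chi P_a$ is an $\eta^{-2}$-Lipschitz function of $\beta H$, and $\|\beta H\|\le Cn$. Fej\'er sums approximate it in norm by a combination, with bounded coefficients, of polynomially many evolutions $e^{it\beta H}$ of polynomial duration. The operator $V_\nu$ is a partial injection which can be computed and inverted in polynomial time. So it is a block of an efficient permutation with one more qubit. Thus $\chi G_A\chi$ has an efficient approximate block encoding with polynomial normalisation, and its exponential can be implemented efficiently \cite{GSLW}. The gates are Lipschitz in $t$ and $\vartheta$ with polynomial constants, so these parameters can be rounded. We may therefore analyse the exact gates.

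\medskip\noindent\emph{The invariant.}
Fix an efficiently computable smooth function $f$ with $0\le f\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a state $\rho$ of the schedule and a real number $w$, put
$$
K=-\ln\rho\otimes1+1\otimes\ln u,\qquad F=f(K-w).
$$
The eigenvalues of $K$ are $\ln(u/\kappa_j)$. Call $w$ \emph{suitable} if the initial value of $N$ is at least $e^{w+4}$ and, for every state of the schedule,
\begin{equation}\label{suit}
\sum_j\kappa_j\,\mathbf 1(e^w\kappa_j<\eta^{-2})\le\eta^2 .
\end{equation}
Let $w$ be suitable. We record four estimates.

First, for each $j$ there are at most $e^{w+3}\kappa_j$ values of $u$ with $\ln(u/\kappa_j)\le w+3$. Hence
\begin{equation}\label{rank}
\Pi^+:=\mathbf 1(K\le w+3)\quad\hbox{has rank at most }e^{w+3}.
\end{equation}

Second, let $\phi$ be $f$ or $f^2$, and put $\bar\phi=\int\phi(y)e^y\,dy$. Then
\begin{equation}\label{riemann}
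\sum_j\Bigl|\sum_u\phi(\ln(u/\kappa_j)-w)-\bar\phi\,e^w\kappa_j\Bigr|\le C\eta^2e^w .
\end{equation}
Indeed, the $j$th term is at most $C$, since $\phi$ has bounded variation, and it is also at most $Ce^w\kappa_j$. Use the first bound when $1\le\eta^2e^w\kappa_j$, and the second, together with \eqref{suit}, otherwise.

Third, for a given $\vartheta$, define the \emph{shells} and their energies by
$$
\Pi_k=\sum_aP_a\otimes\mathbf 1(u\in I_{k-a}),\qquad E_k=\eta k+\vartheta+\ln\tr e^{-\beta H}.
$$
On the range of $\Pi_k$ we have $E_k\le K\le E_k+2\eta$. The shells commute with gates 1 and 2, and with $G_A$ and $\chi$ for the same $\vartheta$. The set $\cK=\{k:|E_k-w|\le5/2\}$ has at most $C/\eta$ elements, and $\Pi:=\sum_{k\in\cK}\Pi_k\le\Pi^+$. If $P_a\psi_j=\psi_j$, put $\nu_{k,j}=n_{k-a}$. For $k\in\cK$ this bin is not cut off by $N$. Therefore $\nu_{k,j}=\eta e^{E_k}\kappa_j(1+O(\eta))+O(1)$, and also $\nu_{k,j}\le Ce^w\kappa_j$. As for \eqref{riemann}, we obtain
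\begin{equation}\label{count}
\sum_j|\nu_{k,j}-\eta e^{E_k}\kappa_j|\le C\eta^2e^w,\qquad k\in\cK .
\end{equation}

Fourth, denote $s$-derivatives by dots. The operators $\dot K=\beta(g-\tr\rho g)$ and $\ddot K$ are bounded. Fourier inversion for $f$ and Duhamel's formula give $\|\dot F\|,\|\ddot F\|\le C$. In the basis $\ket{\psi_j}\ket u$, the entries of $\dot F$ are those of $\dot K$ multiplied by divided differences of $f$. In particular $(1-\Pi^+)\dot F(1-\Pi^+)=0$. So $F$ and $\dot F$ have rank at most $Ce^w$, and
\begin{equation}\label{taylor}
\|\dot F_s\|_2\le Ce^{w/2},\qquad
\|F_{s-1/J}-F_s+J^{-1}\dot F_s\|_2\le CJ^{-2}e^{w/2}.
\end{equation}

Let $\cT=\frac13(\cT_1+\cT_2+\cT_3)$ be the average of conjugation by a random gate for $H_s$. The next lemma says that $\cT$ nearly preserves $F$, while its powers suppress $\dot F$.

\begin{lemma}\label{mix}
If $w$ is suitable and $n\le M\le1/\eta$, then
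$$
\|\cT^MF-F\|_2\le CM\eta\,e^{w/2},\qquad
\|\cT^M\dot F\|_2\le C(n/M)^{\alpha\theta/4}e^{w/2}.
$$
\end{lemma}

\begin{proof}
The operator $F$ differs from $\sum_kf(E_k-w)\Pi_k$ by an operator of norm at most $C\eta$ and rank at most $Ce^w$. Since the gates commute with the shells, $\|\cT F-F\|_2\le C\eta e^{w/2}$. This gives the first bound.

Each $\cT_i$ is a self-adjoint contraction for the Hilbert--Schmidt inner product. The map $\cT_1$ multiplies an entry between eigenvalues of $\beta H$ at distance $y$ by ${\rm sinc}(y/\eta^2)\ge-1/4$. The map $\cT_2$ is the orthogonal projection onto the operators of the form $\sum_bX^{(b)}\otimes\mathbf 1(u\in I_b)$. Finally, $\cT_3=\E\cos(\frac12{\rm ad}\,\chi G_A\chi)\ge1/2$. Hence $0\le\cT\le1$.

Put $X=\cT^{2M}\dot F$. We must bound $\|\cT^M\dot F\|_2^2=\tr\dot FX$. We have $\|X\|\le C$ and $\|X\|_2^2\le Ce^w$. Since $y^{4M}(1-y)\le1/M$ on $[0,1]$,
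\begin{equation}\label{dir}
\langle X,(1-\cT_i)X\rangle\le Ce^w/M,\qquad i=1,2,3 .
\end{equation}

\emph{Step 1: reduction to operators on the spins.} Let $X'=\cT_2(\sum_aP_aXP_a)$; it depends on $\vartheta$. Two eigenvalues at distance $y$ belong to different $P_a$ with probability
$$
\min\{1,y/\eta\}\le7\bigl(1-{\rm sinc}(y/\eta^2)\bigr)+\eta .
$$
Thus \eqref{dir} for $i=1,2$ gives
\begin{equation}\label{pinch}
\E_\vartheta\|X-X'\|_2^2\le Ce^w/M .
\end{equation}
Write $X'=\sum_{a,b}X_{a,b}\otimes\mathbf 1(u\in I_b)$, where $X_{a,b}=P_aX_{a,b}P_a$, and $X_{a,b}=0$ for empty bins. Put $X_k=\sum_aX_{a,k-a}$. This operator acts on the spins alone, commutes with every $P_a$, and has norm at most $C$.

\emph{Step 2: the $X_k$ almost commute with the Pauli operators.} The projection $\Pi$ commutes with $G_A$, $\chi$ and $X'$. Therefore
$$
\|[G_A,X']\Pi\|_2\le\|[\chi G_A\chi,X]\|_2+2\|X-X'\|_2+C\|(1-\chi)\Pi^+\|_2 .
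$$
We square this and average over $\vartheta$ and $A$. The first term is controlled by \eqref{dir}, because $1-\cos(y/2)\ge y^2/10$ for $|y|\le2$. The second is controlled by \eqref{pinch}. For the third, $\Pi^+$ does not depend on $\vartheta$, and $\chi\ne1$ at a given eigenvalue with probability at most $2\eta$. Since there are at most $Cn$ Pauli operators,
\begin{equation}\label{comm}
\E_\vartheta\sum_A\|[G_A,X']\Pi\|_2^2\le Cne^w/M .
\end{equation}
By the definition of $G_A$, with matrix entries taken in the basis $\psi_j$,
$$
\|[G_A,X']\Pi_k\|_2^2=\sum_{j,j'}\min(\nu_{k,j},\nu_{k,j'})\,\bigl|[A,X_k]_{j'j}\bigr|^2 .
$$
Define
$$
\cE_k=\sum_A\sum_{j,j'}\min(\kappa_j,\kappa_{j'})\,\bigl|[A,X_k]_{j'j}\bigr|^2 .
$$
The rows and columns of $[A,X_k]$ have bounded length. So \eqref{count} and \eqref{comm} give
\begin{equation}\label{metro}
\E_\vartheta\sum_{k\in\cK}\eta\,\cE_k\le Cn/M .
\end{equation}

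We now compare $\cE_k$ with $\delta(X_k)$. Let $y\ge0$, and split the sum $\sum_{j,j'}\kappa_j|[A,X_k]_{j'j}|^2$ according to the blocks $P_{a'}[A,X_k]P_a$. The blocks with $\eta(a'-a)\le y$ contribute at most $Ce^y\cE_k$. For the others we use $\|P_{a'}[A,X_k]P_a\|_2\le C\|P_{a'}AP_a\|_2$. By \eqref{an1}, they contribute at most
$$
Ce^{-2\theta y}\sum_{j,j'}\kappa_j(\kappa_j/\kappa_{j'})^{2\theta}|A_{j'j}|^2
=Ce^{-2\theta y}\|\rho^{-\theta}A\rho^\theta\rho^{1/2}\|_2^2\le Ce^{-2\theta y}.
$$
If $0<\cE_k\le1$, the choice $e^y=\cE_k^{-1/2}$ gives $\delta(X_k)\le C\cE_k^{\theta/2}$. Otherwise this bound is trivial. By \eqref{erg}, \eqref{metro} and Jensen's inequality,
\begin{equation}\label{covsmall}
\E_\vartheta\sum_{k\in\cK}\eta\,|\Cov(g,X_k)|\le C(n/M)^{\alpha\theta/2}.
\end{equation}

\emph{Step 3: conclusion.} The operator $\dot F$ is diagonal in $u$, and only its entries within a single $P_a$ contribute to $\tr\dot FX'$. For such an entry in shell $k$, the divided difference of $f$ is $f'(E_k-w)+O(\eta)$, and it vanishes if $k\notin\cK$. By \eqref{rank}, the $O(\eta)$ terms form an operator of Hilbert--Schmidt norm at most $C\eta e^{w/2}$. Using \eqref{count} in the second line, we get
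\begin{align*}
\tr\dot FX'&=\sum_{k\in\cK}f'(E_k-w)\sum_j\nu_{k,j}\bra{\psi_j}\dot KX_k\ket{\psi_j}+O(\eta e^w)\\
&=\beta\sum_{k\in\cK}\eta\,e^{E_k}f'(E_k-w)\Cov(g,X_k)+O(\eta e^w).
\end{align*}
Averaging over $\vartheta$ and using \eqref{pinch} and \eqref{covsmall}, we obtain $\tr\dot FX\le C(n/M)^{\alpha\theta/2}e^w$.
\end{proof}

Let $\Fin$ be the operator $F$ at the start of the circuit. At the end it is $\Fout=f(\ln v-w)$, where $v$ denotes the final content of the register.

\begin{lemma}\label{adiab}
For small $\gamma>0$ one can choose $J,M,1/\eta\le(n/\gamma)^C$, with $\eta\le\gamma$, so that for every suitable $w$
$$
\E\,\|U\Fin U^\dagger-\Fout\|_2^2\le C\gamma e^w .
$$
\end{lemma}

\begin{proof}
By \eqref{taylor} and Lemma \ref{mix},
$$
\|\cT^MF_{s-1/J}-F_s\|_2\le Ce^{w/2}\bigl(M\eta+J^{-1}(n/M)^{\alpha\theta/4}+J^{-2}\bigr).
$$
The relabelling \eqref{absorb} preserves the eigenvectors of $K$ and changes each eigenvalue by at most $C/u$. Consider the eigenvectors on which $F$ is non-zero before or after it. There are at most $Ce^w$ of them. Those with $u<1/\eta$ have $e^w\kappa_j\le C/\eta<\eta^{-2}$, so by \eqref{suit} their number is at most $C\eta^2e^w$. Hence \eqref{absorb} causes an error of at most $C\eta e^{w/2}$ in Hilbert--Schmidt norm.

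The gates are independent and all the maps are contractions. Adding the errors gives
$$
\|\E\,U\Fin U^\dagger-\Fout\|_2\le Ce^{w/2}\,n\bigl(JM\eta+(n/M)^{\alpha\theta/4}+J^{-1}\bigr).
$$
Take $J=\lceil n/\gamma\rceil$, $M=n\lceil(n/\gamma)^{4/(\alpha\theta)}\rceil$ and $R=\lceil nJM/\gamma\rceil$. The right side is then at most $C\gamma e^{w/2}$. Since $U$ is unitary,
$$
\E\|U\Fin U^\dagger-\Fout\|_2^2=\|\Fin\|_2^2-\|\Fout\|_2^2-2\langle\E\,U\Fin U^\dagger-\Fout,\Fout\rangle .
$$
By \eqref{riemann}, the two squared norms on the right differ by at most $C\eta^2e^w$. The last term is $O(\gamma e^w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $t_0=t(\epsilon/4)$ and $\gamma=c\epsilon^2/(1+t_0)$, with $c$ small. Choose $J,M,\eta$ by Lemma \ref{adiab}. Since $\ln(1/\eta)\le C\ln(n/\epsilon)$, a large enough $C_0$ ensures that
\begin{equation}\label{header}
m\ln2\ge t_0+t(\eta^2)+2\ln(1/\eta)+C+1,
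\end{equation}
where $C$ is the constant in the first claim of Lemma \ref{entropy}. Take $N=2^{2m+9}D^n$, and start the register at $u=2^m+1+z$, with $z$ read as an integer.

Discard the indices $j$ with $|\ln(1/\kappa_j)-S_e(\rho^{\sigma,\Lambda})|>t_0$. Their probability is at most $\epsilon/4$. To each remaining pair $(j,u)$ assign an integer $w$ nearest to $\ln(u/\kappa_j)$. At most $2t_0+3$ integers occur. By \eqref{header}, Lemma \ref{entropy} and the choice of $N$, all of them are suitable. Note that $U$ does not depend on $w$.

For a pair assigned to $w$, the vector $\ket{\psi_j}\ket u$ is fixed by $\Fin$, and $(1-\cL_j)\Fout=0$. Hence
$$
\|(1-\cL_j)U\ket{\psi_j}\ket u\|\le\|(U\Fin-\Fout U)\ket{\psi_j}\ket u\| .
$$
The probability of the pair is $\kappa_j2^{-m}\le2\kappa_j/u\le4e^{-w}$. By Lemma \ref{adiab}, the pairs assigned to $w$ contribute at most $C\gamma$ to the expected probability of failure. The total is at most $\epsilon/4+C\gamma(2t_0+3)\le\epsilon/2$. It remains to implement the polynomially many gates with a total error of at most $\epsilon/4$ in operator norm. The work qubits are counted as the highest digits of the output.
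\end{proof}

\begin{proof}[Proof of Theorem \ref{prep}]
Use the same circuit, and take $w=m\ln2+n\ln D$. This value is suitable, since $S_e(\rho^{\sigma,\Lambda})\le n\ln D$. The state $\Fout/\tr\Fout$ is a probability distribution on integers, and it can be sampled by rejection. Apply $U^\dagger$ to it and discard the register. By \eqref{rank} and Lemma \ref{adiab},
$$
\E\|U^\dagger\Fout U-\Fin\|_1\le C\sqrt\gamma\,e^w .
$$
By \eqref{riemann}, the partial trace of $\Fin$ over the register is within $C\eta^2e^w$ of $\bar fe^w\rho^{\sigma,\Lambda}$ in trace norm, and $\tr\Fout=\bar fe^w+O(\eta^2e^w)$. So the exact gates give an error of at most $C\sqrt\gamma\le\epsilon/4$. The errors of sampling and implementation can be kept below $3\epsilon/4$.
\end{proof}

\section{Proof of Theorem \ref{corr}}\label{proofcorr}

Fix a local modification $H=H_W+g$ at $x$, and put $Z=\tr e^{-\beta H}$ and $\rho=e^{-\beta H}/Z$. We shall write $\rho\otimes\rho$ as a sum of operators, each invariant under the exchange of a region around $x$ between the two copies. The size of a term, and the cost of the exchange, are both governed by the \emph{boundary} of that region. This is what produces a power law in \eqref{erg}.

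The \emph{column} is the set of all cells $(y,t)$ with $y\in B(x,4)$. The \emph{status} of a cell is its label if it is good, and ``bad'' otherwise. A \emph{pattern} $\xi$ on a set $\cG$ prescribes the status of each cell of $\cG$.

\begin{lemma}\label{closed}
Let $\xi$ be a pattern on a finite set $\cG\subset\Z^d\times\Z_T$ containing the column, and let $|\xi|$ be its number of bad cells. The contribution $Z(\xi)$ to $Z$ of the closed paths with pattern $\xi$ satisfies
$$
|Z(\xi)|\le Ce^{\hat c|\cG|-\mu|\xi|/2}\,Z .
$$
\end{lemma}

\begin{proof}
Given a closed path, keep the contours which contain or surround a cell of $\cG$, and erase the others. A contour surrounding a kept contour is kept, so the result is again a path. We call it the reduced path. It has the same pattern on $\cG$. We let it keep all the events $g$; their matrix elements are unchanged, since $\cG$ contains the column.

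Fix a reduced path, with set $\cB$ of bad cells. Let $\cU$ consist of $\cG$, $\cB$ and the cells touching $\cB$. Split $(W\times\Z_T)\setminus\cU$ into sets $\cV_q$ according to the label in the reduced path. These sets do not touch one another. The erased contours are exactly arbitrary families counted by the $Z^q(\cV_q)$, so summing over them multiplies the weight by $\prod_qZ^q(\cV_q)$.

Since $W$ is admissible, no contour surrounds a cell outside $W\times\Z_T$, and these cells are $\sigma$-good in the reduced path. Hence, for $q\ne\sigma$, every cell of $\partial\cV_q$ touches $\cU$. By \eqref{stable},
$$
\prod_q|Z^q(\cV_q)|\le e^{\hat c|\cU|}\bigl|Z^\sigma\bigl((W\times\Z_T)\setminus\cU\bigr)\bigr|
\le e^{\hat c|\cU|}\tr e^{-\beta H_W}\le Ce^{\hat c|\cG|+\hat c|\cB|}Z .
$$
By Lemma \ref{peierls} and the inequality $|\cB|\ge|\xi|$,
$$
|Z(\xi)|\le Ce^{\hat c|\cG|-\mu|\xi|/2}\,Z\sum_{\cB}e^{-(\mu/2-\hat c)|\cB|}.
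$$
Here $\cB$ is a union of connected sets, each containing or surrounding a cell of $\cG$. At most $e^{\hat ck}$ connected sets of $k$ cells contain or surround a given cell. For large $\mu$ the last sum is therefore at most $e^{|\cG|}$.
\end{proof}

The operator $X$ in Theorem \ref{corr} is arbitrary, so we need bounds in trace norm, and hence paths which are not closed. For these we add a layer of cells $(y,0)$. Such a cell is $q$-good if both $\omega(0)$ and $\omega(\beta)$ equal $q$ on $B_y$, and bad if there is no such $q\in\Omega_0$. The cells now form $\Z^d\times\Z_{T+1}$. Touching good cells still have the same label, so contours are defined as before and the geometric facts (a) and (b) hold. From now on $|\xi|$ counts only the bad cells \emph{outside} layer $0$.

\begin{lemma}\label{open}
Let $\xi$ be a pattern on a finite set $\cG\subset\Z^d\times\Z_{T+1}$ containing the column. The contribution $Y(\xi)$ to $\rho$ of the paths with pattern $\xi$ satisfies
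$$
\|Y(\xi)\|_1\le Ce^{\hat c|\cG|-\mu|\xi|/2},\qquad
\|\rho^{-\theta}Y(\xi)\|_{1/(1-\theta)}\le e^{C|\cG|}.
$$
\end{lemma}

\begin{proof}
The conditions in layer $t\ge1$ concern only the $t$th time interval, and select a part $\Theta_t$ of $e^{-\tau H}$. They are invariant under time reversal, so $\Theta_t$ is self-adjoint. The conditions in layer $0$ concern $\omega(0)$ and $\omega(\beta)$ on at most $3^d|\cG|$ sites. Thus $ZY(\xi)$ is a sum of at most $e^{\hat c|\cG|}$ terms $P\Theta_1\cdots\Theta_TP'$, where $P,P'$ are projections acting on those sites. We have
$$
\|P\Theta_1\cdots\Theta_TP'\|_1\le\|\Theta_1\cdots\Theta_{T/2}\|_2\,\|\Theta_{T/2+1}\cdots\Theta_T\|_2 .
$$
The square of the first factor is $\tr\Theta_1\cdots\Theta_{T/2}\Theta_{T/2}\cdots\Theta_1=Z(\xi')$, where $\xi'$ consists of the layers $1,\dots,T/2$ of $\xi$ and their mirror images. The second factor is similar. Lemma \ref{closed} now gives the first bound.

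For the second bound, write $\mathbf 1(\hbox{bad})=1-\sum_q\mathbf 1(q\hbox{-good})$ for each bad cell outside layer $0$. Requiring some cells of layer $t$ to be good with given labels freezes at most $3^d|\cG|$ spins and deletes at most $|\cG|$ of the $Q_y$. The corresponding part of $e^{-\tau H}$ is zero or of the form $P^{(t)}e^{-\tau H^{(t)}}$. Here $P^{(t)}$ projects onto the frozen values, and $H^{(t)}$ is obtained from $H$ by deleting those $Q_y$ and taking the expectation in the frozen spins. So $H^{(t)}-H$ is a sum of at most $C|\cG|$ bounded local terms, and
$$
\|e^{-sH^{(t)}}\|_{\beta/s}\le e^{C|\cG|}Z^{s/\beta},\qquad0<s\le\tau .
$$
Now $ZY(\xi)$ is a signed sum of at most $e^{C|\cG|}$ products $PP^{(1)}e^{-\tau H^{(1)}}\cdots P^{(T)}e^{-\tau H^{(T)}}P'$. Multiply one of them on the left by $e^{\theta\beta H}$. By \eqref{an1} and \eqref{an2},
$$
\|e^{\theta\beta H}PP^{(1)}e^{-\theta\beta H^{(1)}}\|\le e^{C|\cG|}.
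$$
The remaining exponentials have total duration $(1-\theta)\beta$. By H\"older's inequality, the rest of the product has $1/(1-\theta)$-norm at most $e^{C|\cG|}Z^{1-\theta}$. Since $\rho^{-\theta}=Z^\theta e^{\theta\beta H}$, the bound follows.
\end{proof}

Put $\varrho=\rho\otimes\rho$. For a finite set $\Delta\subset\Z^d$, let $\sw_\Delta$ exchange the two copies on $\Delta\cap W^\circ$.

\begin{lemma}\label{decomp}
There is a decomposition $\varrho=\sum_\Gamma Y_\Gamma$, indexed by finite sets of cells, such that
\begin{equation}\label{sizes}
\sum_{|\Gamma|=k}\|Y_\Gamma\|_1\le Ce^{-k},\qquad
\sum_{|\Gamma|=k}\|\varrho^{-\theta}Y_\Gamma\|_{1/(1-\theta)}\le e^{Ck}.
\end{equation}
Each $Y_\Gamma$ commutes with $\sw_{\Delta}$ for a set $\Delta=\Delta(\Gamma)$ with $B(x,3)\subset\Delta\subset B(x,|\Gamma|)$ and $|\partial\Delta|\le5^d|\Gamma|$.
\end{lemma}

\begin{proof}
\emph{The decomposition.} Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Consider a pair of paths. For $r\ge0$, mark the column, the cells $(x+i\mathbf e_1,1)$ with $0\le i\le r$, which we call the ray, and all cells which are bad in either path. Let $\Gamma_r$ be the set of marked cells connected to the column by touching. Let $\Gamma_r^+$ consist of $\Gamma_r$ and the cells touching it. The set $\Gamma_r^+$ is connected by nearest-neighbour bonds, and a contour of either path is either contained in $\Gamma_r$ or disjoint from $\Gamma_r^+$.

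The \emph{rim} of $\Gamma_r$ is the part of $\Gamma_r^+$ in the infinite component of the complement of $\Gamma_r$. Its cells are good in both paths. If one of them has a label other than $\sigma$, then by (b) a contour surrounds it. That contour is not contained in $\Gamma_r$, so it surrounds all of $\Gamma_r^+$. This is impossible once the ray leaves $W\times\Z_{T+1}$. Let $r$ be the first index for which the rim is $\sigma$-good in both paths, and put $\Gamma=\Gamma_r$.

Let $Y_\Gamma$ be the contribution to $\varrho$ of the pairs which give $\Gamma$. The construction inspects only the patterns $\xi^1,\xi^2$ of the two paths on $\Gamma^+$. So $Y_\Gamma$ is a sum of at most $e^{\hat c|\Gamma|}$ operators $Y(\xi^1)\otimes Y(\xi^2)$.

\emph{The bounds.} We claim that for each of these terms
\begin{equation}\label{paid}
|\Gamma|\le C+4(|\xi^1|+|\xi^2|).
\end{equation}
First, at most half of the cells of a contour lie in layer $0$. To see this, suppose that the contour contains $(y,0)$ but no other cell $(y,t)$. Then $(y,1)$ and $(y,T)$ touch it and lie in the same component of its complement. By (a) they are good with the same label. But then $(y,0)$ is good, a contradiction.

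Second, if $r\ge1$ then $\Gamma$ contains a contour with at least $r$ cells. Indeed, in one of the paths some cell of the rim of $\Gamma_{r-1}$ is not $\sigma$-good. By (b), a contour separates this cell from a cell of the rim of $\Gamma_r$. Both cells lie in $\Gamma_r^+$, so the contour meets $\Gamma_r^+$ and is contained in $\Gamma_r$. It therefore surrounds the first cell and not the second. As above, it then surrounds all of $\Gamma_{r-1}^+$, which includes $r$ cells of the ray. The $r$ lines through these cells in the direction $\mathbf e_2$ all meet the contour.

These two facts prove \eqref{paid}. At most $e^{\hat ck}$ connected sets of $k$ cells contain the column. By Lemma \ref{open}, the first sum in \eqref{sizes} is at most $Ce^{(\hat c-\mu/8)k}$, which suffices for large $\mu$. The second bound also follows from Lemma \ref{open}.

\emph{The symmetry.} Let $\bar\Gamma$ consist of $\Gamma$ and the cells it surrounds, and put $\Delta=\{y:(y,0)\in\bar\Gamma\}$. A cell outside $\bar\Gamma$ which touches $\bar\Gamma$ also touches $\Gamma$, because a nearest-neighbour path to $\bar\Gamma$ within a unit cube must enter $\Gamma$. So every such cell belongs to the rim. This gives the bound on $|\partial\Delta|$. The two inclusions hold because $\Gamma$ is connected and contains the column.

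Given a pair contributing to $Y_\Gamma$, exchange between the two paths all events $g$ and, for each $(y,t)\in\bar\Gamma$ with $t\ge1$, the spin at $y$ and the events $Q_y$ during the $t$th interval. For a cell $(y,t)$ of the rim, all spins in $B_y$ equal $\sigma$ in both paths. Hence the result is again a pair of paths. Moreover, the whole history of $B_y$ is exchanged for each cell in $\bar\Gamma$, and is unchanged for each cell outside. So the product of the two weights is preserved.

If exactly one of $(y,0)$ and $(y,1)$ lies in $\bar\Gamma$, the other lies in the rim, and both initial spins at $y$ equal $\sigma$. So the initial configurations are exchanged exactly as by $\sw_\Delta$. The same holds for the final configurations. It follows that at every cell, including those of layer $0$, the two statuses are either exchanged or kept. The marked cells and the stopping index $r$ are therefore unchanged. We have defined a weight-preserving involution of the pairs contributing to $Y_\Gamma$, and it gives $\sw_\Delta Y_\Gamma\sw_\Delta=Y_\Gamma$.
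\end{proof}

The last lemma bounds the cost of an exchange. It uses only assumption (i).

\begin{lemma}\label{swap}
Let $\|X\|\le1$ and $X_1=X\otimes1$. For every finite $\Delta\subset\Z^d$ and every operator $Y$ on the doubled system,
$$
\|[\sw_\Delta,X_1]\,Y\|_1\le e^{C|\partial\Delta|}\,\delta(X)^{2\theta}\,\|\varrho^{-\theta}Y\|_{1/(1-\theta)} .
$$
\end{lemma}

\begin{proof}
The exchange at a site $y\in W^\circ$ is $\sw_y=D^{-1}\sum_AA\otimes A$, where $A$ runs over the $D^2$ Pauli operators at $y$. Hence $\|[\sw_y,X_1]\varrho^{1/2}\|_2\le D\delta(X)$. Also $\|[\sw_y,X_1]\|\le2$. Complex interpolation of Schatten norms, applied to $z\mapsto[\sw_y,X_1]\varrho^{z/2}$, gives
$$
\|[\sw_y,X_1]\varrho^\theta\|_{1/\theta}\le C\delta(X)^{2\theta}.
$$

Order $\Delta$ lexicographically. Let $\Delta_{<y}$ and $\Delta_{>y}$ be its parts before and after $y$. Then
$$
[\sw_\Delta,X_1]=\sum_{y\in\Delta\cap W^\circ}\sw_{\Delta_{>y}}[\sw_y,X_1]\,\sw_{\Delta_{<y}} .
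$$
Every coordinate line which meets $\Delta$ meets $\partial\Delta$. So each slice of $\Delta$ with fixed first coordinate has at most $|\partial\Delta|$ sites, and at most $|\partial\Delta|$ slices are non-empty. It follows that $|\Delta|\le|\partial\Delta|^2$ and $|\partial\Delta_{<y}|\le3|\partial\Delta|$. Conjugation by $\sw_{\Delta_{<y}}$ changes only the terms of $H\otimes1+1\otimes H$ which cross the boundary of $\Delta_{<y}$. By \eqref{an2},
$$
\|\varrho^{-\theta}\sw_{\Delta_{<y}}\varrho^\theta\|\le e^{C|\partial\Delta|}.
$$
Apply H\"older's inequality to $([\sw_y,X_1]\varrho^\theta)(\varrho^{-\theta}\sw_{\Delta_{<y}}\varrho^\theta)(\varrho^{-\theta}Y)$ and sum over $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corr}]
Put $O_-=O\otimes1-1\otimes O$. Then $\Cov(O,X)=\tr X_1\varrho O_-=\sum_\Gamma\tr X_1Y_\Gamma O_-$. For $\Delta=\Delta(\Gamma)$, the operator $\sw_\Delta$ commutes with $Y_\Gamma$ and anticommutes with $O_-$. Hence
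\begin{equation}\label{cancel}
\tr X_1Y_\Gamma O_-=\tfrac12\tr\,(X_1-\sw_\Delta X_1\sw_\Delta)Y_\Gamma O_- .
\end{equation}
If $X$ acts outside $B(x,r)$, this vanishes whenever $|\Gamma|\le r$. The first bound in \eqref{sizes} then gives \eqref{clust}.

For general $X$, use that bound for $|\Gamma|>r$. For $|\Gamma|\le r$, use \eqref{cancel}, Lemma \ref{swap} and the second bound in \eqref{sizes}. This gives, for every $r\ge0$,
\begin{equation}\label{last}
|\Cov(O,X)|\le Ce^{-cr}+Ce^{Cr}\delta(X)^{2\theta}.
\end{equation}
If $0<\delta(X)\le1$, choose $r$ with $e^{Cr}=\delta(X)^{-\theta}$ to obtain \eqref{erg}. The other cases are immediate.
\end{proof}

Finally we prove the claim about $d=2$ made in Section \ref{results}. Assume only (i) and \eqref{clust}, and take $\Delta=B(x,r)$, so that $|\partial\Delta|\le C(r+1)$. Let $X^{\rm out}$ be the partial trace of $(1\otimes\rho)\sw_\Delta X_1\sw_\Delta$ over the second copy. It acts outside $\Delta$ and has norm at most one. Moreover,
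$$
\Cov(O,X)-\Cov(O,X^{\rm out})=\tr\,(X_1-\sw_\Delta X_1\sw_\Delta)\,\varrho\,\bigl((O-\tr\rho O)\otimes1\bigr).
$$
Now \eqref{clust} and Lemma \ref{swap}, with $Y=\varrho$, give \eqref{last} and hence \eqref{erg}.

\end{document}
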